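# Sustaining Arbitrary Oscillations in a Chain of Identical Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recurrent network used by Weiß [16] for learning periodic signals: a fixed chain of identical leaky sigmoidal neurons, closed by one adjustable row of weights. The convergence theory for this network assumes that the teacher is a limit cycle of another network of the same kind. We ask which signals satisfy this assumption and show that they are dense. For all periods outside a countable set, every periodic waveform, of any amplitude, is approximated uniformly for all time by the output of an exponentially stable limit cycle. Only the length of the chain and the one row of weights depend on the waveform.

The theorem requires the neuron parameters to lie outside an explicit neighbourhood of a pitchfork bifurcation. Without this condition we obtain every waveform up to a scale factor. The proof builds a very small oscillation by a resonant multiple Hopf bifurcation and then amplifies it by inverting the chain with high gain feedback.

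## 1 Introduction

Doya and Yoshizawa [2] modelled the memory of a periodic motion by a network that is first driven by a teacher and then fed its own output. Weiß [16] gave a learning rule with a convergence proof for a special architecture, a chain of $n+1$ neurons with $n$ adjustable weights. He assumed that the teacher is the output of a stable periodic orbit of such a chain, and obtained examples by Hopf bifurcation. He also pointed out that composite waveforms were not sustained in the experiments of [2], and that it was unknown whether the algorithm or the problem was responsible.

This suggests a question which seems not to have been asked. *Which waveforms can the chain sustain at all?* The network has fewer weights than state variables, no biases and no output gain. The same weights have to produce both the waveform and its stability.

The closest earlier work concerns cascades of this type. Linear networks reproduce finite sums of harmonics [9], and their remaining eigenvalues can be assigned [11], but their periodic orbits are never isolated. For sigmoidal cascades, attracting oscillations were established in [10, 14], chiefly for three neurons and without prescribing the waveform.

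General approximation theorems use freedom which the chain does not have. They choose the internal weights [1, 3, 15], use a nonlinear readout or feedback function adapted to the target [7, 8], or draw on a large supply of random neurons [5]. Training one feedback row of a random network works well in simulations [12]. We know of no earlier density theorem for stable limit cycles in a fixed chain of identical neurons.

In this paper we prove such a theorem. It is stated in Section 2. In Section 3 we show that a signal sent down the open chain becomes very small but can be recovered from its rescaled harmonics. In Section 4 we construct a network with a small stable oscillation having prescribed harmonics of these very different sizes. In Section 5 we show that two additional neurons undo two steps of the chain without loss of stability. Section 6 combines these results.

## 2 Problem Formulation

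Put $h(x)=\tau x+\alpha\sigma(x)$. The closed loop network of [16] is

$$
\begin{aligned}
\dot x_i&=-h(x_i)+\sigma(x_{i+1}),\qquad i=1,\dots,n,\\
\dot x_{n+1}&=-h(x_{n+1})+\sum_{i=1}^n w_i\sigma(x_i),\qquad y=x_{n+1}.
\end{aligned}\tag{1}
$$

The data $\sigma,\tau,\alpha$ are fixed throughout.

**Assumption 2.1** *The function $\sigma$ is real analytic, odd and bounded, with $\sigma'>0$, $\sigma''<0$ on $(0,\infty)$ and $\sigma'''(0)<0$. Moreover $\tau>0$ and $\tau+\alpha\sigma'(0)>0$.*

Both $\tanh$ and $\arctan$ qualify, with any positive gain. The last inequality is the one used in [16] for the learning rule. The assumption implies that $h'$ lies between two positive constants.

**Definition 2.2 (sustained signal)** *A nonconstant periodic solution of (1) is* stable *if its Floquet multiplier $1$ is algebraically simple and all other multipliers have modulus less than $1$. A signal is* sustained *if it is the output of a stable periodic solution for some $n$ and $w\in\mathbb R^n$.*

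Let $z^\star$ be the largest solution of $h(z)=\sigma(z)$, and put

$$\kappa^\star=\alpha+\tau/\sigma'(z^\star).$$

Then $1/\kappa^\star$ is the static gain of one neuron at the level $z^\star$. Concavity gives $\kappa^\star\ge1$, with equality only at the pitchfork bifurcation $\tau=(1-\alpha)\sigma'(0)$.

**Assumption 2.3** $\kappa^\star>2/\sqrt3$.

For $\sigma=\tanh$ and $\alpha=0$ this holds whenever $\tau\notin[0.93,1.16]$. The first simulation in [16] has $\kappa^\star\approx2.9$.

Write $C_T^\infty$ for the real smooth $T$-periodic functions, with uniform convergence of each derivative.

**Theorem 2.4** *Under Assumptions 2.1 and 2.3, for all $T>0$ outside a countable set, the sustained signals of period $T$ are dense in $C_T^\infty$. In particular, for every continuous $T$-periodic $u$ and every $\epsilon>0$ there is a sustained signal $y$ with*

$$\sup_{t\in\mathbb R}|y(t)-u(t)|<\epsilon .$$

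**Theorem 2.5** *Under Assumption 2.1 alone, the following holds for all $T>0$ outside a countable set. For every continuous $T$-periodic $u$ and every $\epsilon>0$ there are a sustained signal $y$ and a number $\rho>0$ with $\sup_{t\in\mathbb R}|y(t)/\rho-u(t)|<\epsilon$.*

A signal with an exceptional period is covered after an arbitrarily small change of tempo.

We need one auxiliary notion to keep the period exact. A stable solution and its period continue analytically to nearby weights. We call a stable $T$-periodic solution *tunable* if, along some line $w+\vartheta v$, the continued period minus $T$ changes sign at $\vartheta=0$. Let $\mathcal S_T$ be the set of outputs of tunable stable $T$-periodic solutions, and $\overline{\mathcal S_T}$ its closure in $C_T^\infty$.

## 3 The Open Chain

For continuous $T$-periodic $u$, let $Pu$ be the unique periodic solution of

$$\dot x=-h(x)+\sigma(u).\tag{2}$$

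For $\alpha=0$ this is the operator $P_\sigma$ of [16, Example 5.4]. A periodic solution of (1) satisfies $x_1=P^ny$.

The operator $P$ is odd, commutes with time shifts and has range bounded in $C^1$. The difference $Pv-Pu$ solves a stable scalar linear equation with input $\sigma(v)-\sigma(u)$. Hence $P$ is continuous and strongly monotone: if $v\ge u$ and $v\ne u$, then $Pv>Pu$ everywhere.

Also $P$ is injective, with $P^{-1}x=\sigma^{-1}(\dot x+h(x))$. Thus $P^{-j}$ is defined on a $C^j$-open set and is continuous from $C^{j+l}$ to $C^l$.

### 3.1 Convergence to a constant

The first lemma is an instance of the principle that typical orbits of strongly monotone systems become symmetric, see [13]. We give a direct proof.

**Lemma 3.1** *For every continuous $T$-periodic $u$ and all but at most one $c\in\mathbb R$, the sequence $P^j(u+c)$ converges in $C^1$ to $z^\star$ or to $-z^\star$.*

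**Proof:** By (2), uniform convergence suffices. On constants $P$ acts as $h^{-1}\circ\sigma$, and the iterates of every positive constant tend to $z^\star$. If $z^\star=0$, comparison with constants proves the lemma.

Let $z^\star>0$, so that $\sigma'(0)>h'(0)$. Comparison gives convergence as soon as one iterate has no zero. It remains to exclude that all $u_j=P^ju$ and all $v_j=P^j(u+c)$ have zeros, where $c>0$. Suppose they do, and put

$$t_j=\sup\{t\ge0:\ v_j\ge u_j(\cdot+t')\text{ for all }|t'|\le t\}.$$

Then $0<t_0\le t_1\le\dots$. Since $v_j>u_j$, the function $v_j$ is not a shift of $u_j$. So $t_j\ge T$ would give $\min v_{j+1}>\max u_{j+1}$, which is impossible. Hence $t_j\uparrow t_\infty<\infty$.

Let $(\bar u,\bar v)$ be any uniform limit point of $(u_j,v_j)$. Then $\bar v\ge\bar u(\cdot+t')$ for $|t'|\le t_\infty$. If none of these inequalities were an identity, applying $P$ would make them all strict, also on a slightly larger interval of shifts. This would give $t_j>t_\infty$ for some $j$.

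So one of them is an identity. Then $\bar u$ and $\bar v$ have the same mean, and all of them are identities. Thus $\bar u=\bar v$ is constant, and it has a zero. By compactness, $u_j,v_j\to0$. But integrating (2) over a period now gives

$$\int_0^T(v_{j+1}-u_{j+1})\Big/\int_0^T(v_j-u_j)\ \longrightarrow\ \sigma'(0)/h'(0)>1,$$

a contradiction. ∘

### 3.2 Rescaled harmonics

Fix $z\in\{0,z^\star\}$ and call $r=\sigma(x)-\sigma(z)$ the *deviation* of a signal $x$. Write

$$\sigma^{-1}(\sigma(z)+r)=z+\beta r+\varphi(r),\qquad \varphi(r)=\varphi_dr^d+\dots,\qquad \kappa=\alpha+\tau\beta>0,$$

where $\beta=1/\sigma'(z)$. There are two cases:

- If $z>0$, then $d=2$, $\varphi_2\ne0$ and $\kappa>1$.
- If $z=0$, then $d=3$ and $\varphi_3>0$.

Let $D=d/dt$. If $Pu$ has a small deviation $r$, then $u$ has deviation

$$Qr=Lr+(D+\tau)\varphi(r)=L\big(r+M\varphi(r)\big),\tag{3}$$

where $L=\kappa+\beta D$ and $M=L^{-1}(D+\tau)$. Put $\omega=2\pi/T$ and $\nu=\beta\omega$. On $e^{im\omega t}$ the operator $L$ has the eigenvalue $\mu_m=\kappa+im\nu$, and $M$ is a bounded Fourier multiplier.

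The identity $4(1+x^2)(1+y^2)-3(1+(x+y)^2)=(x-y)^2+(2xy-1)^2$ gives

$$|\mu_{a+b}|\le\theta\,|\mu_a||\mu_b|,\qquad \theta=\frac{2}{\sqrt3\,\kappa}.\tag{4}$$

For $z=z^\star$, Assumption 2.3 says that $\theta<1$.

Let $\mathcal A_k$ be the space of complex $T$-periodic functions with finite norm $\|f\|_k=\sum_m|\mu_m|^k|\hat f_m|$. From (4) and $|\mu_{a+b}|\le|\mu_a|+|\mu_b|$ we obtain

$$\|fg\|_k\le\theta^k\|f\|_k\|g\|_k,\qquad \|f^p\|_{k+l}\le p^{l+1}(\theta^k\|f\|_k)^{p-1}\|f\|_{k+l}.$$

Also $\sup|f|\le\theta^k\|f\|_k$. Summing the power series of $\varphi$ gives constants $\rho_0,C,C_l>0$, independent of $k$, such that

$$\|M\varphi(f)-M\varphi(g)\|_k\le C\theta^k(\|f\|_k+\|g\|_k)\|f-g\|_k,\tag{5}$$

$$\|M\varphi(f)\|_{k+l}\le C_l\,\theta^k\|f\|_k\|f\|_{k+l}\tag{6}$$

whenever $\theta^k\|f\|_k\le\rho_0$ and $\theta^k\|g\|_k\le\rho_0$.

The next lemma adapts the linearizing limit of Koenigs [6] to the unbounded operator $L$.

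**Lemma 3.2** *Let $\theta<1$, $u\in C_T^\infty$ and $P^ju\to z$. Let $r_j$ be the deviation of $P^ju$.*

1. *The sequence $L^jr_j$ converges in every $\mathcal A_l$.*
2. *Given $l$ and $\epsilon>0$, there is $\delta>0$ such that the following holds for all large $j$. Every $r\in C_T^\infty$ with $\|r-r_j\|_{j+l}<\delta$ is the deviation of $P^j\tilde u$ for some $\tilde u\in C_T^\infty$ with $\|\tilde u-u\|_{C^l}<\epsilon$.*

**Proof:** We have $r_j\to0$ in $C^1$, hence in $\mathcal A_0$. Choose a small $\rho>0$ and $j_0$ with $\|r_{j_0}\|_0\le\rho$. We claim that

$$\|r_{j_0+k}\|_k\le\rho+4C\rho^2(\theta+\dots+\theta^k)\le2\rho .$$

Assume this for $k-1$. By (5), the map $f\mapsto L^{-1}r_{j_0+k-1}-M\varphi(f)$ is a contraction of the real ball of radius $2\rho$ in $\mathcal A_k$. Its fixed point satisfies the claimed bound. It equals $r_{j_0+k}$ by (3) and uniqueness of the periodic solution of (2).

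Now (6), with $k=j-j_0$ and with $l+j_0$ in place of $l$, gives

$$\|L^{j-1}r_{j-1}-L^jr_j\|_l=\|M\varphi(r_j)\|_{j+l}\le C_l'\,\theta^j\|L^jr_j\|_l .$$

All these norms are finite because $u$ is smooth. So $L^jr_j$ is bounded in $\mathcal A_l$, and then Cauchy.

For the second part let $B=1+\sup_j\|r_j\|_{j+l}$, and fix $j_1$ with $B\theta^{j_1}\le\rho_0$. If $j>j_1$ and $\|r-r_j\|_{j+l}\le1$, then (5) gives

$$\|Qr-r_{j-1}\|_{j-1+l}\le(1+2CB\theta^j)\,\|r-r_j\|_{j+l}.$$

The product of these factors converges. For small $\delta$ we can therefore iterate, and obtain $\|Q^{j-j_1}r-r_{j_1}\|_{j_1+l}=O(\delta)$ uniformly in $j$. This norm controls $j_1+l$ derivatives. The continuity of $P^{-j_1}$ on its open domain completes the proof. ∘

## 4 Small Oscillations

In this section $\eta>0$ is fixed with $\eta\theta<1$, and we assume that

$$\nu\text{ is transcendental over }\mathbb Q(\kappa).\tag{7}$$

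This excludes countably many periods.

**Proposition 4.1** *Let $a=\sum_{|m|\le N}a_me^{im\omega t}$ be real, with $N\ge2$ and all $a_m\ne0$. Put $n=6N+3$. Along a sequence of odd integers $j\to\infty$ there are weights for which (1) has a tunable stable $T$-periodic solution, such that the deviation $r^{(j)}$ of $x_1$ satisfies*

$$\eta^{-j}L^jr^{(j)}\to a\quad\text{in every }\mathcal A_l .$$

The proof occupies the rest of the section. We prescribe the Fourier coefficients

$$c_m=(\eta/\mu_m)^ja_m,\qquad |m|\le N,\tag{8}$$

of $r^{(j)}$, and restrict to a sequence of odd $j$ along which every $c_m/|c_m|$ converges.

### 4.1 Reduction and existence

We use the Lyapunov–Schmidt reduction with time shift symmetry, as in [4]. Encode the weights by

$$\chi(\mu)=\mu^{n+1}-\sum_{i=1}^nw_i\mu^{i-1}=\sum_k\chi_k\mu^k .$$

The polynomials that occur are exactly the real monic ones of degree $n+1$ whose roots have sum zero.

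If $x_1$ has deviation $r$, then $x_{k+1}$ has deviation $Q^kr$. So near the state $(z,\dots,z)$, system (1) is equivalent to

$$E(r,\chi):=\chi(1)\sigma(z)+\sum_k\chi_kQ^kr=0 .$$

The map $E(\cdot,\chi):\mathcal A_{n+1}\to\mathcal A_0$ is analytic near $0$. Its linear part is $\chi(L)r$, and its first nonlinear part is

$$\varphi_d\sum_k\chi_k\sum_{l=0}^{k-1}L^{k-1-l}(D+\tau)(L^lr)^d .\tag{9}$$

Put $\mu_*=1$ if $d=2$ and $\mu_*=\kappa$ if $d=3$. Let $\chi^0$ be a weight polynomial with simple roots at $\mu_*$ and at the $\mu_m$, $0<|m|\le N$, and with all other roots in $\operatorname{Re}\mu<\kappa$. It will be chosen in Lemma 4.3.

Write $r=\sum_{|m|\le N}c_me^{im\omega t}+R$, where $R$ contains the modes $|m|>N$, and regard $c$ as a free variable for the moment. On those modes $\chi^0(L)$ is invertible. So the corresponding part of $E=0$ has an analytic solution $R(c,\chi)=O(|c|^d)$ near $(0,\chi^0)$.

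A monomial $c^{\mathbf p}=c_{p_1}\cdots c_{p_k}$ has *degree* $k$ and *frequency* $\sum p_i$. By shift symmetry, the $m$-th Fourier coefficients of $R$ and $E$ contain only monomials of frequency $m$. The remaining equations are therefore

$$F_m:=\delta_{m0}\,\chi(1)\sigma(z)+\chi(\mu_m)c_m+\sum_{\mathbf p}f_{\mathbf p}(\chi)\,c^{\mathbf p}=0,\qquad |m|\le N,\tag{10}$$

where the sum runs over monomials of frequency $m$ and degree at least $d$. In degree $d$, formula (9) gives

$$f_{\mathbf p}(\chi)=k_{\mathbf p}\,\varphi_d\,(\tau+im\omega)\,\frac{\chi(\mu_{\mathbf p})-\chi(\mu_m)}{\mu_{\mathbf p}-\mu_m},\qquad \mu_{\mathbf p}=\prod_i\mu_{p_i}.\tag{11}$$

Here $k_{\mathbf p}$ counts the orderings of $\mathbf p$, and the quotient is read as a derivative if $\mu_{\mathbf p}=\mu_m$.

Now insert (8). Put $\varrho_m=\eta/|\mu_m|$ and call $\varrho_{\mathbf p}=\prod\varrho_{p_i}$ the *size* of a monomial. The numbers $\varrho_m$ decrease strictly with $|m|$, and by (4)

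$$\varrho_a\varrho_b\le\eta\theta\,\varrho_{a+b},\qquad \varrho_0<1 .\tag{12}$$

Only finitely many monomials exceed any positive size, and the terms of degree at least $k$ in a convergent power series sum to $O(\varrho_0^{kj})$. Such a series is thus $O(\varrho^j)$, where $\varrho$ is the largest size occurring in it. In particular, the sum in (10) and its derivative in $\chi$ are $o(|c_m|)$, uniformly near $\chi^0$.

We seek $\chi=\chi^0+\psi$ with $\psi$ real and of degree at most $2N$. This preserves the sum of the roots. Use the values of $\psi$ at $\mu_*$ and at the $\mu_m$, $0<|m|\le N$, as coordinates. Divide $F_m$ by $c_m$, except that for $d=2$ we divide $F_0$ by $\sigma(z)$.

Then (10) becomes a fixed point equation for these coordinates. It respects complex conjugation, and its right hand side tends to zero in $C^1$. For large $j$ it has a nondegenerate solution, which gives $\chi^{(j)}\to\chi^0$ and a real periodic solution $r^{(j)}$.

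By Cauchy's estimates, the coefficients of degree $k$ in $R$ have total modulus at most $C^k$. Their frequencies are at most $kN$ in modulus. Thus (12) gives, with a larger $C$,

$$\|\eta^{-j}L^jr^{(j)}-a\|_l=\eta^{-j}\|R\|_{j+l}\le C_l\sum_{k\ge2}k^lC^k(\eta\theta)^{j(k-1)}\to0 .$$

After rescaling time, the equations also depend analytically on $\omega$. With $j$ and $c$ frozen, the implicit function theorem gives a smooth curve of weights and solutions parametrized by the period. If the solution is stable, its period therefore has nonzero gradient in $w$, and it is tunable. It remains to prove stability.

### 4.2 Leading terms

Call a monomial *mixed* if it has degree at least $d$ and at least two nonzero indices. The other monomials in the sum in (10) have the form $c_0^kc_m$.

**Lemma 4.2** *For each $0\le m\le N$, exactly one mixed monomial of frequency $m$ has the largest size. This* leading monomial *is as follows.*

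- *For $m=0$ it is $c_0^{d-2}c_1c_{-1}$.*
- *For $m=1$ it is $c_0^{d-2}c_2c_{-1}$ (case A) or $c_1^2c_{-1}$ (case B). Case B requires $d=3$.*
- *For $m\ge2$ it has degree $d$, and all its indices lie in $\{0,\dots,m-1\}$.*

**Proof:** The case $m=0$ is clear. For $m=1$, the two candidates are the largest monomials with exactly two and with at least three nonzero indices. If $d=2$, the first is larger by (12). If $d=3$, a tie would mean $\nu^2=2\kappa^2$, contrary to (7).

Let $m\ge2$, and suppose that a negative index occurs. If at least two indices are positive, replace the negative ones by $0$ and lower the positive ones until the sum is $m$, keeping two positive. If only one is positive, replace it by $m-1$, one negative index by $1$ and the other negative indices by $0$. Both operations increase the size.

So a largest monomial has only nonnegative indices, and these are less than $m$. If its degree exceeded $d$, we could replace two indices by their sum and keep it mixed. By (12) this would increase the size. Finally, distinct monomials of degree $d$ with nonnegative indices have distinct values of $\prod(\kappa^2+p_i^2\nu^2)$, by (7). ∘

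For $m\ge1$ with leading monomial $c^{\mathbf p}$, put $\lambda_{\pm m}=|c^{\mathbf p}/c_m|$. Put $\lambda_0=c_0^{2d-4}$. These numbers will be the orders of the decay rates. We have

$$\lambda_1=o(\lambda_m)\ \text{ for }m\ne\pm1,\qquad
|c_1|^2=\begin{cases}o(\lambda_1)&\text{in case A,}\\ \lambda_1&\text{in case B.}\end{cases}\tag{13}$$

Indeed $\lambda_1=o(|c_0^{d-2}c_1|)$, whereas $|c_0^{d-2}c_1|=O(\lambda_m)$ for $m\ne\pm1$. For $m\ge2$ the latter follows by comparison with the mixed monomial $c_0^{d-2}c_1c_{m-1}$.

Define the following constants, evaluating every $f_{\mathbf p}$ at $\chi^0$:

$$
\begin{aligned}
g_m&=f_{\mathbf p}\lim_j\frac{c^{\mathbf p}}{\lambda_mc_m}&&\text{for }m\ge2\text{, and for }m=1\text{ in case A }(\mathbf p\text{ leading}),\\
g_1&=f_{1,1,-1}-f_{0,0,1}f_{0,1,-1}/f_{0,0,0}&&\text{in case B},\\
g_0&=\chi^0(\kappa)\ \text{ if }d=2,&&g_0=2f_{0,0,0}\ \text{ if }d=3.
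\end{aligned}
$$

Put $b_m=\beta\,(\chi^0)'(\mu_m)$, except that $b_0=1$ if $d=2$.

**Lemma 4.3** *The polynomial $\chi^0$ can be chosen so that*

$$g_0>0,\qquad b_0>0,\qquad \operatorname{Re}\frac{g_1}{b_1}>0,\qquad \operatorname{Re}\frac{g_m}{b_m}<0\quad(2\le m\le N).\tag{14}$$

**Proof:** Take

$$\chi^0(\mu)=(\mu-\mu_*)(\mu^2+\gamma)(\mu+\gamma')\prod_{0<|m|\le N}(\mu-\mu_m)\big(\mu-\mu_m+\delta e^{i\vartheta_m}\big)^2 .$$

Here $\gamma>0$, $\delta>0$ is small, $|\vartheta_m|<\pi/2$ and $\vartheta_{-m}=-\vartheta_m$. The number $\gamma'=\mu_*+6N\kappa+O(\delta)$ is chosen to make the sum of the roots zero. This polynomial has degree $n+1$, and its roots lie as required in Section 4.1. The quotient $\chi^0(\mu)/(\mu-\mu_*)$ is positive for $\mu>0$, also when $\delta=0$. With (11), this gives $g_0,b_0>0$.

We show that at $\delta=0$ the numbers $g_1,\dots,g_N$ are nonzero for all but finitely many $\gamma$. For a mixed monomial, $\mu_{\mathbf p}$ is a polynomial of degree at least two in $\nu$ over $\mathbb Q(\kappa,i)$. By (7) it differs from $\mu_*$, from $-\gamma'$ and from every $\mu_m$. Formula (11) therefore settles everything except $g_1$ in case B.

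In that case each of the four coefficients $f_{\mathbf p}$ is $\mu_{\mathbf p}^2+\gamma$ times a number independent of $\gamma$. The product $f_{1,1,-1}f_{0,0,0}$ is a nonzero polynomial in $\gamma$ with the root $-\kappa^6$. The product $f_{0,0,1}f_{0,1,-1}$ is either zero or has only the roots $-\kappa^4\mu_1^2$ and $-\kappa^2|\mu_1|^4$. So the two polynomials differ.

Fix a suitable $\gamma$ and let $\delta\to0$. For $m\ge1$, both $g_m$ and $b_m/(\delta^2e^{2i\vartheta_m})$ have nonzero limits independent of the angles. Choosing first the angles and then $\delta$ gives (14). ∘

### 4.3 Stability

The variational equation of (1) is equivalent to the scalar equation $\partial_rE\,\xi=0$. Hence $e^{sT}$ is a multiplier iff the differential operator $\mathcal H(s)=e^{-st}\,\partial_rE\,e^{st}$ has a nonzero periodic null vector.

For $(s,c,\chi)$ near $(0,0,\chi^0)$, the block of $\mathcal H(s)$ on the modes $|m|>N$ is invertible. Let $H(s)$ be its Schur complement, a matrix indexed by $|m|,|p|\le N$. It is analytic in $(s,c,\chi)$, and its entry $H_{mp}$ contains only monomials of frequency $m-p$. Moreover

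$$H(0)=\partial F/\partial c,\qquad H(s)=\operatorname{diag}\big(\chi(\mu_m+\beta s)\big)+O(|c|^{d-1}).$$

At our solution $\det H(0)=0$. If the multiplier $1$ is not algebraically simple, this zero of $\det H$ is multiple. That is clear when $\dim\ker H(0)\ge2$. Otherwise the variational equation has a solution $t\xi+\xi'$ with periodic $\xi\ne0$ and periodic $\xi'$. Then $\mathcal H(s)(\xi+s\xi')=O(s^2)$, which gives $\det H(s)=O(s^2)$.

**Lemma 4.4** *Let $S=\operatorname{diag}(S_m)$ with $S_0=|c_1|^2c_0^{2-d}$ and $S_m=c_m$ for $m\ne0$. Let $B=\operatorname{diag}(b_m)$ and $\Lambda=\operatorname{diag}(\lambda_m)$. As $j\to\infty$ and $s\to0$,*

$$S^{-1}H(s)S=s\,(B+o(1))+\Lambda\,(J+o(1)).\tag{15}$$

*The constant matrix $J$ has the rows*

$$
\begin{aligned}
(J\xi)_0&=g_0\xi_0+f_{\mathbf p}\,(\xi_1+\xi_{-1}),\\
(J\xi)_1&=\begin{cases}g_1(\xi_2+\xi_{-1}-\xi_1)&\text{in case A},\\ f_{1,1,-1}(\xi_1+\xi_{-1})+2f_{0,0,1}\,\xi_0&\text{in case B},\end{cases}\\
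(J\xi)_m&=g_m\Big(\sum_{i:\,p_i>0}\xi_{p_i}-\xi_m\Big),\qquad m\ge2,
\end{aligned}
$$

*where $\mathbf p$ belongs to the leading monomial of the row. Row $-m$ arises from row $m$ by conjugating the coefficients and negating the indices.*

**Proof:** First let $s=0$. For $m\ne0$, subtracting $\xi_mF_m/c_m=0$ gives

$$\frac1{c_m}\sum_p\frac{\partial F_m}{\partial c_p}\,c_p\xi_p=\sum_{\mathbf p}f_{\mathbf p}\frac{c^{\mathbf p}}{c_m}\Big(\sum_i\xi_{p_i}-\xi_m\Big).$$

Row $m$ of $S^{-1}H(0)S$ is obtained by multiplying $\xi_0$ by $S_0/c_0=|c_1|^2c_0^{1-d}$, which tends to zero. Among the mixed monomials, only the leading one contributes at order $\lambda_m$.

The monomials $c_0^kc_m$ contribute only to column $0$, since $\xi_m$ cancels. Their total contribution is $((d-1)f+o(1))|c_1|^2$, where $f$ is the coefficient of $c_0^{d-1}c_m$. By (13) this is $o(\lambda_m)$, except for $m=\pm1$ in case B. This proves the formulas for $m\ne0$.

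In row $0$ the diagonal entry is $\lambda_0(g_0+o(1))$. This is immediate for $d=2$. For $d=3$, subtract $F_0/c_0=0$ and use $|c_1|=o(|c_0|)$. The other entries are $c_p(\partial F_0/\partial c_p)/S_0$. They involve only mixed monomials, and the leading one is $c_0^{d-2}|c_1|^2=\lambda_0S_0$.

Next consider the analytic matrix $(H(s)-H(0))/s$. Its diagonal entries tend to $\beta(\chi^0)'(\mu_m)$. An off-diagonal entry $(m,p)$, multiplied by $c_p$, is a series of frequency $m$ and degree at least $d$. For $m\ne0$ this is $o(|c_m|)$ by (12), and $|S_p|\le|c_p|$ for large $j$. For $m=0$ its monomials are mixed, so it contributes $s\,O(\lambda_0)=o(\lambda_0)$ to (15). Finally, for $d=2$ we have $\lambda_0=1$, so the value assigned to $b_0$ is immaterial. ∘

**Proof of Proposition 4.1:** Suppose that the solution is not stable for infinitely many $j$. The monodromy matrices converge to a matrix with eigenvalues $\exp(T(\mu-\kappa)/\beta)$, where $\chi^0(\mu)=0$. These equal $1$ or have modulus less than $1$. Hence $\det H(s)/s$ has zeros $s_j\to0$ with $\operatorname{Re}s_j\ge0$. After passing to a subsequence, there are two possibilities.

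*The ratio $|s_j|/\lambda_1$ tends to infinity.* Divide row $m$ of (15) by $|s_j|+\lambda_m$. Along a further subsequence the rows converge to

$$\hat s_mb_m\xi_m+\hat\lambda_m(J\xi)_m,$$

where $\operatorname{Re}\hat s_m\ge0$, $\hat\lambda_m\ge0$, $|\hat s_m|+\hat\lambda_m=1$ and $\hat\lambda_{\pm1}=0$. In the order $\pm1,0,\pm2,\dots,\pm N$, this matrix is triangular by Lemma 4.2. Its diagonal entries are nonzero by (14). This contradicts $\det H(s_j)=0$.

*The ratio $s_j/\lambda_1$ converges.* By (13) and (15), the matrix $\Lambda^{-1}S^{-1}H(\lambda_1\zeta)S$ converges, locally uniformly in $\zeta\in\mathbb C$, to $J$ with $\zeta b_{\pm1}$ added in the diagonal positions $\pm1$.

The block of $J$ on the indices $m\ne\pm1$ is triangular and invertible. Setting those rows to zero gives $\xi_{\pm m}=m\xi_{\pm1}$ for $m\ge2$ and determines $\xi_0$. In both cases A and B, row $1$ of $J$ then becomes $g_1(\xi_1+\xi_{-1})$. So the limiting determinant is a nonzero constant times

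$$\det\begin{bmatrix}\zeta b_1+g_1&g_1\\ \bar g_1&\zeta\bar b_1+\bar g_1\end{bmatrix}=|b_1|^2\,\zeta\,\Big(\zeta+2\operatorname{Re}\frac{g_1}{b_1}\Big).$$

All the determinants are holomorphic and vanish at $\zeta=0$, so the convergence persists after division by $\zeta$. Therefore $s_j/\lambda_1\to-2\operatorname{Re}(g_1/b_1)<0$, again a contradiction. ∘

## 5 Inverting the Chain

High gain feedback drives a system towards its zero dynamics, see [17]. The usual strongly damped boundary layer is not available here, because (1) has no adjustable self-connection. We therefore add two neurons at a time. The new modes oscillate rapidly and are damped by the leak of the new neurons.

**Proposition 5.1** *Let $x$ be a stable $T$-periodic solution of (1) with output $P^2\bar y$, where $\bar y\in C_T^\infty$. For small $\epsilon>0$, the network with the $n+2$ weights*

$$\epsilon^{-2}(w_1,\dots,w_n,0,-1)$$

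*has a stable periodic solution whose period $T_\epsilon$ and output $y_\epsilon$ satisfy $T_\epsilon\to T$ and $y_\epsilon(T_\epsilon\,\cdot/T)\to\bar y$ in $C_T^\infty$.*

*If the data depend smoothly on a parameter in a compact interval, the convergence is uniform and the new solution depends continuously on the parameter.*

**Proof:** Write (1) as $\dot X=f(X)$, and put $e=\sigma(x_{n+2})-\sum_{i\le n}w_i\sigma(x_i)$. The new network is

$$\dot X=f(X)+e\,\mathbf e_{n+1},\qquad \dot x_{n+2}=-h(x_{n+2})+\sigma(x_{n+3}),\qquad \dot x_{n+3}=-h(x_{n+3})-e/\epsilon^2 .$$

The derivative $q=\dot e$ equals $\sigma'(x_{n+2})(\sigma(x_{n+3})-h(x_{n+2}))$ plus a function of $X$. So $(X,e,q)$ are analytic coordinates independent of $\epsilon$. In them the curve $(x,P\bar y,\bar y)$ is $(x,0,0)$. With $p=e/\epsilon$ we get

$$\dot X=f(X)+\epsilon p\,\mathbf e_{n+1},\qquad \dot p=q/\epsilon,\qquad \dot q=-\Omega^2p/\epsilon+G,\tag{16}$$

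where $\Omega^2=\sigma'(x_{n+2})\sigma'(x_{n+3})>0$ and $G$ are fixed analytic functions of $(X,e,q)$.

*Approximate solution.* Rescale time to period $T$ and insert the formal series

$$X=x+\epsilon^2X_1+\dots,\qquad e=\epsilon^2e_1+\dots,\qquad T_\epsilon=T+\epsilon^2T_1+\dots$$

in powers of $\epsilon^2$. The equation $e=\epsilon^2(G-\ddot e)/\Omega^2$ determines $e_k$ from earlier terms. Next, $X_k$ must satisfy

$$\dot X_k-f'(x)X_k=(T_k/T)\,\dot x+\text{known periodic terms}.$$

Since the multiplier $1$ is algebraically simple, $\dot x$ spans a complement of the range of the left hand side on periodic functions. So there is a unique pair of a number $T_k$ and a periodic $X_k$ with $X_k(0)\perp\dot x(0)$.

For any $K\ge3$, truncation gives a periodic curve $Z^\epsilon=(X,p,q)$ that satisfies (16) up to an error which is $O(\epsilon^K)$ with every derivative. On this curve $p=\epsilon e_1+O(\epsilon^3)$ and $q=O(\epsilon^2)$.

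*Linearization.* Let $0\le t\le2T$. At all points within $O(\epsilon^2)$ of $Z^\epsilon(t)$, the vector field (16) is $(\dot x(t),0,0)+O(\epsilon)$. Up to $O(\epsilon)$, its linearization there is

$$\dot\xi=f'(x)\xi,\qquad \dot\zeta=\frac1\epsilon\begin{bmatrix}0&1\\-\Omega_0^2&0\end{bmatrix}\zeta+A_1\zeta+A_2\xi,\tag{17}$$

where $\Omega_0>0$, $A_1$ and $A_2$ are smooth, $T$-periodic and independent of $\epsilon$. In the variable $v=\Omega_0\zeta_1+i\zeta_2$, the homogeneous second equation takes the form

$$\dot v=(-i\Omega_0/\epsilon+a(t))\,v+b(t)\,\bar v .$$

The large coefficient is imaginary, so the transition matrices of (17) are bounded independently of $\epsilon$.

Put $\Gamma(t)=\exp\int_0^t(-i\Omega_0/\epsilon+a)$. The equation for $v/\Gamma$ has only the rapidly oscillating coefficient $b\bar\Gamma/\Gamma$. One integration by parts gives $v(T)=\Gamma(T)v(0)+O(\epsilon)|v(0)|$.

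To compute $|\Gamma(T)|$, note that $\partial/\partial q=\Omega^{-2}\,\partial/\partial x_{n+3}$. Differentiation gives

$$\frac{\partial\dot q}{\partial q}=-h'(x_{n+2})-h'(x_{n+3})+\frac d{dt}\log\big(\sigma'(x_{n+2})^2\sigma'(x_{n+3})\big).$$

Along $Z^\epsilon$ this tends to $\operatorname{trace}A_1$. Since $2\operatorname{Re}a=\operatorname{trace}A_1+\dot\Omega_0/\Omega_0$, we obtain

$$|\Gamma(T)|^2=\exp\Big(-\int_0^T\big(h'(P\bar y)+h'(\bar y)\big)\,dt\Big)<1 .\tag{18}$$

*Exact solution.* In the hyperplane $X-x(0)\perp\dot x(0)$, take the ball of radius $\epsilon^2$ about $Z^\epsilon(0)$. By the bound on the transition matrices and Gronwall's lemma, a solution $Z$ starting in this ball stays within $O(|Z(0)-Z^\epsilon(0)|+\epsilon^K)$ of $Z^\epsilon$ up to time $2T$. It returns transversally at time $T+O(\epsilon^2)$.

The return map $\Pi$ moves the centre by $O(\epsilon^K)$. Throughout the ball its derivative is $\mathcal M_\epsilon+O(\epsilon)$, where $\mathcal M_\epsilon$ is bounded and block triangular. The diagonal blocks are the derivative of the old return map and, in the coordinate $v$, multiplication by $\Gamma(T)$. By (18), the spectral radius of $\mathcal M_\epsilon$ is a constant less than $1$.

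Hence $(I-\mathcal M_\epsilon)^{-1}$ is bounded, and

$$Z\mapsto Z+(I-\mathcal M_\epsilon)^{-1}(\Pi(Z)-Z)$$

is a contraction of the ball. Its fixed point gives a stable periodic solution. This solution and its period differ from $Z^\epsilon$ and its period by $O(\epsilon^K)$. By uniqueness in the ball, it does not depend on $K$ for small $\epsilon$.

Rescale both curves to period $T$ and differentiate (16) repeatedly. Each differentiation loses at most one power of $\epsilon$, so the $k$-th derivative of their difference is $O(\epsilon^{K-k})$ for $k<K$. As $K$ is arbitrary, we obtain convergence in $C_T^\infty$.

All the estimates are uniform over a compact smooth family, and the fixed point depends continuously on the parameter. ∘

**Corollary 5.2** *If $y\in C_T^\infty$ and $P^2y\in\overline{\mathcal S_T}$, then $y\in\overline{\mathcal S_T}$.*

**Proof:** Since $P^{-2}$ is continuous on an open domain, we may assume $P^2y\in\mathcal S_T$. Continue the corresponding solution along a short segment $w+\vartheta v$ whose endpoints give periods on opposite sides of $T$. The outputs have the form $P^2y_\vartheta$, where $P$ refers to the respective period. If the segment is short, all $y_\vartheta$ are as close to $y$ as we wish after rescaling time.

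Apply Proposition 5.1 to this family. The new weights again form a segment, and the new period is analytic in $\vartheta$. For small $\epsilon$ it lies on opposite sides of $T$ at the endpoints. So it crosses $T$ with a change of sign at some point. The output there belongs to $\mathcal S_T$ and is close to $y$. ∘

## 6 Density of Sustained Signals

**Proof of Theorem 2.4:** Take $z=z^\star$ and $\eta=1$, and let $T$ satisfy (7). Let $u\in C_T^\infty$, $l\in\mathbb N$ and $\epsilon>0$. By Lemma 3.1 and the oddness of (1), it suffices to treat the case $P^ju\to z^\star$.

Let $r_j$ and $\delta$ be as in Lemma 3.2. Choose a real trigonometric polynomial $a$ of degree $N\ge2$, with all $2N+1$ coefficients nonzero, such that

$$\big\|a-\lim_jL^jr_j\big\|_l<\delta .$$

Proposition 4.1 gives arbitrarily large odd $j$ with $\|r^{(j)}-r_j\|_{j+l}<\delta$. By Lemma 3.2, the first component of the corresponding solution is $P^j\tilde u$ for some $\tilde u$ with $\|\tilde u-u\|_{C^l}<\epsilon$.

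Since $x_1=P^ny$ and $P$ is injective, the output of that solution is $P^{j-n}\tilde u$. So $P^{j-n}\tilde u\in\mathcal S_T$. Both $j$ and $n=6N+3$ are odd, and $(j-n)/2$ applications of Corollary 5.2 give $\tilde u\in\overline{\mathcal S_T}$. As $l$ and $\epsilon$ were arbitrary, $u\in\overline{\mathcal S_T}$. ∘

**Proof of Theorem 2.5:** Take $z=0$ and let $T$ satisfy (7). Put $\Theta=\max(\theta,1)$ and choose $0<\eta<1/\Theta$. Approximate $u$ uniformly by a polynomial $a$ as in Proposition 4.1.

For $k=j,j-1,\dots,0$ put $v_k=L^kQ^{j-k}r^{(j)}$. Then $\eta^{-j}v_j\to a$ in $\mathcal A_0$. Let $B=\|a\|_0+1$. As long as $\|v_k\|_0\le B\eta^j$, estimate (5) gives

$$\|v_{k-1}-v_k\|_0\le CB^2\Theta^j\eta^{2j}.$$

The sum of $j$ such increments is $o(\eta^j)$. So for large $j$ all the $v_k$ are defined, and $v_0=\eta^j(a+o(1))$ uniformly.

Thus $x_1=P^j\tilde u$ with $\tilde u=\sigma^{-1}(v_0)=\beta\eta^j(a+o(1))$. As before, $\tilde u\in\overline{\mathcal S_T}$. Take $\rho=\beta\eta^j$. ∘

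**Remark 6.1** *If $\nu\ge\sqrt2\,\kappa$, then (4) holds with $\theta=1/\kappa$, because $(1+x^2)(1+y^2)-1-(x+y)^2=xy(xy-2)$. The proofs are unchanged. So for frequencies $\omega\ge\sqrt2\,h'(z^\star)$, Assumption 2.3 can be replaced by $\kappa^\star>1$, which excludes only the pitchfork itself.*

**Remark 6.2** *No bounded length suffices in Theorem 2.4. For an output $y$ of a network with at most $n$ weights, the functions $\dot y+h(y),\sigma(Py),\dots,\sigma(P^ny)$ are linearly dependent. This is a closed condition in $C_T^\infty$. For $y=\rho u$ and $\rho\to0$, these functions divided by $\rho\sigma'(0)$ tend to $Lu,L^{-1}u,\dots,L^{-n}u$, where $L$ is taken at $z=0$. The limits are independent if $u$ has at least $n+2$ nonzero Fourier coefficients.*

## 7 Conclusions

Under Assumption 2.3, an arbitrarily small change of waveform and tempo turns any periodic signal into a teacher of the kind assumed in [16]. This includes composite signals such as $\sin\omega t+\sin2\omega t$. The chain architecture therefore puts no obstruction in the way of sustaining them, provided its length and weights are unrestricted.

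The result concerns existence and local stability. The construction uses very large weights and weakly attracting orbits, and we have no useful bounds for either. We have not addressed the linear independence condition under which the learning rule of [16] recovers the weights. For slow signals and $1<\kappa^\star\le2/\sqrt3$, and for $\kappa^\star=1$, density at prescribed amplitude remains open.

## A Notation

| Symbol | Meaning |
|---|---|
| $h$ | $\tau x+\alpha\sigma(x)$ |
| $P$, $Q$ | periodic response of one neuron, and its inverse acting on deviations |
| $L$, $\mu_m$ | linear part of $Q$, and its eigenvalues $\kappa+im\nu$ |
| $\mathcal A_k$ | Fourier series summable with the factor $\lvert\mu_m\rvert^k$ |
| $d$ | degree of the first nonlinear term of $Q$ |
| $\chi$ | polynomial encoding the weights |
| $\mathcal S_T$ | outputs of tunable stable $T$-periodic solutions |
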